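\documentclass[12pt,twoside]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DD}{\mathcal{D}_t^\alpha}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Sign and Factorization Theorems for Fractional
Conservation Laws in the Sense of Caputo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A fractional conservation law, as defined by Frederico and Torres,
is a sum of products $fg$ with
$f\,{}_a^CD_t^\alpha g=g\,{}_tD_b^\alpha f$. We ask what this
equation says about $fg$ when $0<\alpha<1$. For real-valued factors
such that $g$ and $(b-t)^{1-\alpha}f$ are continuous on $[a,b]$, we
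prove that $fg$ never changes sign, and that it vanishes identically
if $f$ is bounded. Conversely, every positive $C^2$ function on
$[a,b]$ equals $(b-t)^{1-\alpha}fg$ for such a pair. Thus zero is
the only law with real-valued factors in $C^1[a,b]$, while every
$C^2$ function of time becomes a law once the factors may be
singular at the end points.
\end{abstract}


\section{Introduction}

A symmetry of a variational problem yields, by Noether's theorem
\cite{Noether}, a quantity that is constant along the extremals. The
last step of the proof is the Leibniz rule: invariance and the
equations of motion give an identity $fg'+gf'=0$, and so $fg$ is
constant.

If the problem contains a Caputo derivative of order
$0<\alpha<1$, the same computation ends with
\begin{equation}
\label{eq:main}
\DD[f,g]:=f\,{}_a^CD_t^\alpha g-g\,{}_tD_b^\alpha f=0 .
\end{equation}
Frederico and Torres \cite{FT08}, adapting their earlier work
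\cite{FT07}, turned this identity into a definition. They introduced
$\DD$ for $f,g\in C^1[a,b]$, and called a quantity a fractional
conservation law if it is a finite sum of products whose factors
satisfy \eqref{eq:main} along the extremals. Bourdin, Cresson and
Greff \cite{BCG} pointed out, in the Riemann--Liouville setting, that
such a product need not be constant and that the decomposition is
not unique. They integrated the identity by means of a series;
integral formulas are found in \cite{AKPS,Luk}. Ferreira and
Malinowska \cite{FM} gave a counterexample to one of the Noether
theorems of this family, and Cresson and Szafra\'nska \cite{CS}
located the gaps in the method and corrected the statement. These
works either replace $fg$ by a nonlocal quantity or examine a
particular formula. To our knowledge, it has not been asked what
\eqref{eq:main} implies about $fg$ itself, or which functions satisfy
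the definition.

Here we show that a product of real-valued factors conserves its
sign, and essentially nothing else. We assume that $g$ and
$(b-t)^{1-\alpha}f$ are continuous on $[a,b]$, which allows the usual
terminal singularity of the adjoint variable. Then \eqref{eq:main}
forbids $fg$ to change sign, and forces $fg\equiv0$ if $f$ is bounded
(Theorem~\ref{thm:sign}). In the other direction,
$(b-t)^{1-\alpha}fg$ can be any positive function that satisfies a
weighted $C^2$ condition (Theorem~\ref{thm:fact}). Consequently the
definition admits only zero when the factors are real-valued and in
$C^1[a,b]$, and it admits every $C^2$ function of time when the
regularity is relaxed at the two end points. With smooth
vector-valued factors it admits every smooth function of time that
vanishes near $b$ (Theorem~\ref{thm:vector}).

Formally, \eqref{eq:main} says that $g$ and $f$ solve a linear
equation and its adjoint, with coefficient
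${}_a^CD_t^\alpha g/g$. We assume nothing about the zeros of $g$, so
this coefficient may be very singular, and the positivity theory of
linear equations does not apply. We use instead the parabolic
extension of one-sided derivatives \cite{BMST,BF}, a variant of that
of Caffarelli and Silvestre \cite{CaSi}. The extensions of $g$ and
$f$ solve mutually adjoint equations, and hence have a potential, a
standard object in the theory of conservation laws \cite{PKI}. The
main point is that this potential obeys a maximum principle even
when both solutions change sign. We were led to look for such a
principle by Loewner's theorem on curves of non-negative circulation
\cite{Loewner}, which is not used in the proofs.


\section{Fractional Derivatives}

We fix $0<\alpha<1$ and $a<b$, and refer to \cite{SKM} for the
standard facts in this section. Functions are real-valued unless
stated otherwise. We write
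\[
w(t)=(b-t)^{\alpha-1},\qquad
k(z)=\frac{\alpha}{\Gamma(1-\alpha)}\,z^{-1-\alpha}.
\]
The letter $K$ denotes positive constants that may change from line
to line.

\begin{definition}[fractional integrals and derivatives]
For $\beta>0$ let
\[
I_+^\beta g(t)=\int_a^t\frac{(t-s)^{\beta-1}}{\Gamma(\beta)}\,g(s)\,ds,
\qquad
I_-^\beta f(t)=\int_t^b\frac{(r-t)^{\beta-1}}{\Gamma(\beta)}\,f(r)\,dr .
\]
The left Caputo and right Riemann--Liouville derivatives are
\[
D_+g={}_a^CD_t^\alpha g=\frac{d}{dt}I_+^{1-\alpha}\bigl(g-g(a)\bigr),
\qquad
D_-f={}_tD_b^\alpha f=-\frac{d}{dt}I_-^{1-\alpha}f .
\]
\end{definition}

If $g$ is absolutely continuous on compact subintervals of $[a,b)$,
then $D_+g=I_+^{1-\alpha}g'$, as in \cite{FT08}. We have
$I_-^{1-\alpha}w=\Gamma(\alpha)$, and so $D_-w=0$.

\begin{definition}[admissible and regular pairs]
Suppose that $g$ and $F=f/w$ are continuous on $[a,b]$. The pair
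$(f,g)$ is \emph{admissible} if $I_+^{1-\alpha}g$ and
$I_-^{1-\alpha}f$ are locally absolutely continuous in $(a,b)$. It is
\emph{regular} if $f,g\in C^1(a,b)$ and $g'$ is integrable near $a$.
\end{definition}

Equation \eqref{eq:main} is understood almost everywhere. We always
extend $f$ by zero outside $[a,b)$, and $g$ by $g(a)$ to the left and
by $g(b)$ to the right. A regular pair is admissible, and its
derivatives are continuous in $(a,b)$ and given by Marchaud's formulas
\begin{equation}
\label{eq:marchaud}
\begin{split}
D_+g(t)&=\int_0^\infty\bigl(g(t)-g(t-z)\bigr)k(z)\,dz,\\
D_-f(t)&=\int_0^\infty\bigl(f(t)-f(t+z)\bigr)k(z)\,dz .
\end{split}
\end{equation}

\begin{remark}
Pairs in $C^1[a,b]$ are regular, with $F(b)=0$. If $\lambda$ is a
constant and $u$ and $v/w$ are bounded and measurable, then
$f=\lambda w+I_-^\alpha v$ and $g=g(a)+I_+^\alpha u$ form an
admissible pair. These are the usual forms of the adjoint variable
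and of the state in Caputo optimal control.
\end{remark}


\section{Main Results}

The main results are a sign theorem (Theorem~\ref{thm:sign}) and a
factorization theorem (Theorem~\ref{thm:fact}). Their consequences
for fractional conservation laws are collected in
Corollary~\ref{cor:laws}.

\begin{definition}[cf. Definition~3.13 of \cite{FT08}]
\label{def:law}
A function $C$ on $[a,b)$ is a \emph{fractional conservation law}, with
factors in a given class, if $C=\sum_{i=1}^n f_ig_i$, where each pair
$(f_i,g_i)$ belongs to the class and satisfies \eqref{eq:main}.
\end{definition}

\begin{remark}
In \cite{FT08} the quantity and its factors are functions of
$(t,q,D_+q,u,p)$, and Definition~\ref{def:law} is required along every
extremal. Our restrictions on laws therefore apply to each extremal
of any problem. Our constructions give factors along one extremal at
a time. The order of two factors is a matter of labelling.
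\end{remark}

We first integrate $\DD$. The next definition is a form of the
nonlocal integrals in \cite{AKPS,BCG,Luk} that contains no derivatives.

\begin{definition}[flux]
For $a\le t<b$, the \emph{flux} of $(f,g)$ is
\[
J(t)=\int_{-\infty}^t\int_t^\infty g(s)f(r)k(r-s)\,dr\,ds
=\int g(s)F(r)\,d\mu_t ,
\]
where $\mu_t$ is the measure $w(r)k(r-s)\,dr\,ds$ on $\{s<t<r<b\}$.
\end{definition}

The mass of $\mu_t$ is $I_-^{1-\alpha}w=\Gamma(\alpha)$. For
$\delta>\eps$ the set $\{s<b-\delta,\ r>b-\eps\}$ has mass at most
$K(\delta-\eps)^{-\alpha}\eps^\alpha$. Hence, if $B(s,r)$ is bounded
and tends to $0$ as $(s,r)\to(b,b)$, then
\begin{equation}
\label{eq:conc}
\lim_{\eps\to0}\ \sup_{a\le t<b}\int_{r>b-\eps}|B|\,d\mu_t=0 .
\end{equation}

\begin{lemma}
\label{lem:flux}
Let $(f,g)$ be admissible. Then $J$ is continuous on $[a,b)$ and
locally absolutely continuous in $(a,b)$, with $J'=\DD[f,g]$ and
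$J(b-)=\Gamma(\alpha)F(b)g(b)$.
\end{lemma}

\begin{proof}
The limit follows from \eqref{eq:conc}. Write
\[
J(t)=\int_0^\infty k(z)\int_{t-z}^t g(s)f(s+z)\,ds\,dz .
\]
The inner integral is $O(\min(z,1))$, locally uniformly for $t<b$, so
$J$ is continuous. If $f$ and $g$ are smooth on $\mathbb R$,
differentiation gives
\[
J'(t)=\int_0^\infty\bigl[g(t)f(t+z)-g(t-z)f(t)\bigr]k(z)\,dz ,
\]
which is $fD_+g-gD_-f$ with the derivatives \eqref{eq:marchaud}. In
general, apply this to mollifications of $f$ and $g$. Mollification
commutes with fractional integration on the line. So, on compact
subsets of $(a,b)$, the mollified functions converge uniformly and
their fractional derivatives converge in $L^1$. Their fluxes converge
to $J$ by dominated convergence.
\end{proof}

We now extend $f$ and $g$ to a half-plane, as in \cite{BMST,BF}. For
$y,z>0$ put
\[
P(z,y)=\frac{y\,z^{-1-\alpha}}{\Gamma(\alpha)}\,e^{-y^{1/\alpha}/z},
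\qquad m(y)=\frac{y^{1/\alpha-2}}{\alpha^2},
\qquad \kappa=\frac{\Gamma(1+\alpha)}{\Gamma(1-\alpha)} .
\]
Differentiation gives $mP_z=P_{yy}$, and Euler's integral gives
\begin{equation}
\label{eq:P}
\int_0^\infty P(z,y)\,dz=1,\qquad
\kappa\int_0^\infty m(y)P(z_1,y)P(z_2,y)\,dy=k(z_1+z_2).
\end{equation}

\begin{definition}[extensions and potential]
For $g$ bounded and $f$ integrable let
\begin{gather*}
U(t,y)=\int_0^\infty P(z,y)g(t-z)\,dz,\qquad
W(t,y)=\int_0^\infty P(z,y)f(t+z)\,dz,\\
\Psi(t,y)=\kappa\int_y^\infty m(\eta)\,U(t,\eta)\,W(t,\eta)\,d\eta .
\end{gather*}
\end{definition}

These functions are smooth for $y>0$. As $y\to\infty$, $U$ and its
derivatives stay bounded, while $W$ and its derivatives decay
exponentially, locally uniformly in $t$. Therefore
\begin{gather}
mU_t=U_{yy},\qquad mW_t=-W_{yy},\label{eq:UW}\\
\Psi_y=-\kappa\,mUW,\qquad \Psi_t=\kappa\,(UW_y-U_yW).\label{eq:Psi}
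\end{gather}
Also $U(a,\cdot)=g(a)$ and $W(b,\cdot)=0$. If $f$ is bounded near
$t$, then \eqref{eq:P} and Fubini's theorem give $\Psi(t,0)=J(t)$. At
points of continuity, $U(t,0+)=g(t)$ and $W(t,0+)=f(t)$.

\begin{lemma}[maximum principle for the potential]
\label{lem:rect}
Let $U,W,\Psi$ be any smooth solutions of
\eqref{eq:UW}--\eqref{eq:Psi} near a closed rectangle
$Q\subset\mathbb R\times(0,\infty)$. Then
$\max_Q\Psi=\max_{\partial Q}\Psi$.
\end{lemma}

\begin{proof}
At an interior maximum, \eqref{eq:Psi} gives $UW=0$ and
$UW_y=U_yW$, and hence $UW_y=U_yW=0$. Thus $\Psi_y=\Psi_{yy}=0$. Since
the point is a maximum, also $\Psi_{yyy}=0$, that is,
\[
U_{yy}W+2U_yW_y+UW_{yy}=0 .
\]
According as both or only one of $U,W$ vanish, it follows that one of
the triples
\begin{equation}
\label{eq:triples}
(U,U_y,W),\quad (U,W,W_y),\quad (U,U_y,U_{yy}),\quad (W,W_y,W_{yy})
\end{equation}
is zero at that point. We remove such points by a perturbation.

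Choose $M(y)$ with $M''=m$. For every $(A,B)\in\mathbb R^6$ the
functions
\begin{align*}
\tilde U&=U+A_0+A_1y+A_2\bigl(M(y)+t\bigr),\\
\tilde W&=W+B_0+B_1y+B_2\bigl(M(y)-t\bigr)
\end{align*}
solve \eqref{eq:UW}. If one of their triples \eqref{eq:triples}
vanishes at $(t,y)$, then three of the six parameters are smooth
functions of $(t,y)$ and of the other three. The parameters for which
this happens somewhere in $Q$ thus lie in four smooth images of
$Q\times\mathbb R^3$, which are null sets in $\mathbb R^6$.

Let $(A,B)\to0$ outside these sets. By \eqref{eq:UW}, the system
\eqref{eq:Psi} for $\tilde U,\tilde W$ is compatible. Let $\tilde\Psi$
be its solution that agrees with $\Psi$ at a corner of $Q$. Then
$\tilde\Psi$ has no interior maximum, and $\tilde\Psi\to\Psi$ uniformly
on $Q$.
\end{proof}

\begin{lemma}
\label{lem:strip}
Let $g\in C[a,b]$ and let $f$ be bounded and measurable. Then
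$\inf J\le\Psi\le\sup J$ on $[a,b]\times[0,\infty)$.
\end{lemma}

\begin{proof}
Since $m$ is integrable at $0$, $\Psi$ is continuous on the
half-strip. It vanishes at $t=b$ and at infinity; in particular
$\sup J\ge0$. Suppose that $\max\Psi>\sup J$. The set $Z$ of maximum
points is then a compact subset of $[a,b)\times(0,\infty)$.

We claim that $Z$ misses the line $t=a$. If $g(a)=0$, then $\Psi=0$
there. Otherwise $U\ne0$ near that line, and \eqref{eq:Psi} gives
\[
-\Psi_t=\Bigl(\frac{\Psi_y}{m}\Bigr)_y-\frac{2U_y}{mU}\,\Psi_y .
\]
This equation is parabolic in reversed time. By the strong maximum
principle \cite{Nir}, a solution in a rectangle that attains its
maximum at an inner point of the final side is constant. So
$Z\cap\{t=a\}$ is both open in the line and compact, and must be empty.

Hence $Z$ lies in the interior of a closed rectangle contained in
$(a,b)\times(0,\infty)$, contrary to Lemma~\ref{lem:rect}. For the
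lower bound, replace $f$ by $-f$.
\end{proof}

\begin{theorem}[conservation of sign]
\label{thm:sign}
Let $(f,g)$ be an admissible pair with $\DD[f,g]=0$, and put
$c=Fg=(b-t)^{1-\alpha}fg\in C[a,b]$.
\begin{itemize}
\item[(i)] If $c(b)\ne0$, then $c(b)f(t)g(t)\ge0$ for all $t\in[a,b)$.
\item[(ii)] If $c(b)=0$, in particular if $f$ is bounded, then there is
$t_0\in[a,b]$ such that $g=0$ on $[a,t_0)$ and $f=0$ on $(t_0,b)$.
Hence $fg\equiv0$.
\end{itemize}
\end{theorem}

\begin{remark}
Every admissible pair of the form described in (ii) satisfies
\eqref{eq:main}, so (ii) lists all solutions with bounded $f$. For
$\alpha=1$ there are many more bounded solutions, namely all $C^1$
pairs with constant product.
\end{remark}

\begin{proof}
We may assume $c(b)\ge0$. By Lemma~\ref{lem:flux}, $J$ is the constant
$J_0=\Gamma(\alpha)c(b)$. Let $J_\eps$ and $\Psi_\eps$ be the flux and
the potential of $(f\mathbf 1_{[a,b-\eps]},\,g)$. By \eqref{eq:conc},
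\[
J_\eps(t)=J_0-\int_{r>b-\eps}g(s)F(r)\,d\mu_t
=c(b)\,\mu_t\{r\le b-\eps\}+o(1)
\]
uniformly in $t$. The main term lies in $[0,J_0]$. We apply
Lemma~\ref{lem:strip} to $\Psi_\eps$ and let $\eps\to0$. Dominated
convergence gives
\[
0\le\Psi\le J_0\qquad\text{on }[a,b)\times(0,\infty).
\]
Thus $\kappa\int_0^y mUW=J_0-\Psi(t,y)\ge0$. Dividing by $\int_0^ym$ and
letting $y\to0$, we get $fg\ge0$ in $(a,b)$, and by continuity at $a$.
This proves (i).

If $c(b)=0$, then $\Psi\equiv0$, and so $UW\equiv0$. Fix $t\in(a,b)$.
We have
\[
U(t,y)=\frac{y}{\Gamma(\alpha)}\int_0^\infty
e^{-vy^{1/\alpha}}v^{\alpha-1}g(t-1/v)\,dv ,
\]
and the same formula holds for $W$ with $f(t+1/v)$. Both functions are
analytic in $y>0$, so one of them vanishes for all $y$. By uniqueness
for the Laplace transform, either $g=0$ on $[a,t)$ or $f=0$ on $(t,b)$.
It remains to take for $t_0$ the largest $t\in[a,b]$ such that $g=0$
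on $[a,t)$.
\end{proof}

\begin{remark}
If $g$ is extended to the left by $0$ instead of $g(a)$, the same
proofs apply to the operator
$f\,{}_aD_t^\alpha g-g\,{}_tD_b^\alpha f$ of \cite{FT07}, with two
Riemann--Liouville derivatives. In that case $J(a)=0$, so every
admissible solution has the form (ii).
\end{remark}

The vanishing of the product also has a quantitative form.

\begin{theorem}[stability]
If $f,g\in C^1[a,b]$ and $f(b)=0$, then
\[
\max_{[a,b]}|fg|\le K\,\bigl\|\DD[f,g]\bigr\|_{L^1(a,b)}^{\alpha}
\bigl(\|f\|_{C^1}\|g\|_{C^1}\bigr)^{1-\alpha},
\]
where $K$ depends only on $\alpha$ and $b-a$.
\end{theorem}

\begin{proof}
Let $\Delta$ be the $L^1$ norm above and
$N=\|f\|_{C^1}\|g\|_{C^1}$. Lemmas~\ref{lem:flux} and \ref{lem:strip}
give
\[
\Bigl|\kappa\int_0^y mUW\Bigr|=|J(t)-\Psi(t,y)|
\le\sup J-\inf J\le\Delta .
\]
Since $P(z,y)\le Kyz^{-1-\alpha}$, we have
$|U-g(t)|\le Ky\|g\|_{C^1}$ and $|W-f(t)|\le Ky\|f\|_{C^1}$. Hence
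$|f(t)g(t)|\le K(\Delta y^{1-1/\alpha}+Ny)$ for every $y>0$. Take the
infimum over $y$.
\end{proof}

We turn to the converse of Theorem~\ref{thm:sign}. Extremals usually
behave like fractional powers at the end points, and the next
definition allows for this.

\begin{definition}
Let $\varrho(t)=\min(t-a,b-t)$. We denote by $\mathcal R$ the set of
$c\in C[a,b]\cap C^2(a,b)$ such that
$|c'|+\varrho\,|c''|\le K\varrho^{\gamma-1}$ for some $K$ and some
$\gamma>0$.
\end{definition}

The set $\mathcal R$ is an algebra. It contains $C^2[a,b]$ and all
positive powers of $t-a$ and $b-t$.

\begin{theorem}[factorization]
\label{thm:fact}
Let $c\in\mathcal R$ be positive on $[a,b]$. There is exactly one
regular pair $(f,g)$ such that
\[
fg=(b-t)^{\alpha-1}c,\qquad \DD[f,g]=0,\qquad g(a)=1 .
\]
\end{theorem}

\begin{remark}
For $\alpha=1$ such a pair exists only if $c$ is constant. For
$\alpha<1$ the problem is a singular, continuous version of matrix
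balancing \cite{Osb}, from which the iteration in Step~1 is adapted.
Formally it is the Euler--Lagrange equation of the functional
$\int cw\,D_+g/g$ of Donsker and Varadhan \cite{DV}. The logarithmic
variable below is suggested by Lamperti's transformation \cite{Lam},
and Step~4 is a gradient estimate of Bernstein type.
\end{remark}

\begin{proof}
\emph{Uniqueness.} Let $(f_1,g_1)$ and $(f_2,g_2)$ be two such pairs.
The $g_i$ and $F_i=f_i/w$ are positive on $[a,b]$. Put
$\chi=\log(g_2/g_1)$, which vanishes on $(-\infty,a]$, and
\[
B(s,r)=g_1(s)F_1(r)\bigl(e^{\chi(s)-\chi(r)}-1\bigr).
\]
Both fluxes equal $\Gamma(\alpha)c(b)$, so $\int B\,d\mu_t=0$ for all
$t$. Suppose that $\chi(t_1)>\tau>0$ for some $t_1<b$. For
$b'\in(t_1,b)$, the function
$\zeta(t)=\max\{\chi(\min(t,b'))-\tau,\,0\}$ is Lipschitz. Multiplying
by $\zeta'(t)$ and integrating in $t$, we obtain
\[
\iint_{s<r<b}B(s,r)\bigl(\zeta(r)-\zeta(s)\bigr)w(r)k(r-s)\,dr\,ds=0 .
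\]
For $r\le b'$ the integrand is non-positive, and the region $s<a$,
$r<t_1$ contributes a negative amount independent of $b'$. The region
$r>b'$ contributes at most $K\int|B|\,d\mu_{b'}$, which tends to $0$ as
$b'\to b$ by \eqref{eq:conc}. This is a contradiction. So $\chi\le0$,
and by symmetry $\chi=0$.

\medskip
\emph{Existence.} Put $b-t=(b-a)e^{-x}$ and regard $c$, $g=e^\phi$ and
$F=ce^{-\phi}$ as functions of $x$, with $\phi=0$ for $x<0$. Since
$D_-w=0$, the second formula in \eqref{eq:marchaud} can be written
$D_-f(t)=\int_t^b(F(t)-F(r))w(r)k(r-t)\,dr$. Changing variables in both
derivatives, we find that $(b-t)\DD[f,g]$ equals
\begin{equation}
\label{eq:N}
\NN[\phi](x)=\int_0^\infty\Bigl[c(x+z)e^{\phi(x)-\phi(x+z)}
-c(x)e^{\phi(x-z)-\phi(x)}\Bigr]h(z)\,dz ,
\end{equation}
where
\[
h(z)=\frac{\alpha\,e^{-\alpha z}(1-e^{-z})^{-1-\alpha}}{\Gamma(1-\alpha)},
\qquad
\bar h(x):=\int_x^\infty h=\frac{(e^x-1)^{-\alpha}}{\Gamma(1-\alpha)} .
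\]
The kernel $h$ is decreasing, with $h\le Kz^{-1-\alpha}$ and
$|h'|\le Kz^{-2-\alpha}$. We may assume $\gamma<\alpha$. Both $v=c$ and
$v=\ell:=\log c$ satisfy
\[
|v'|+x|v''|\le Kx^{\gamma-1}\quad(0<x\le1),\qquad
|v'|+|v''|\le Ke^{-\gamma x}\quad(x\ge1).
\]
We write $c_\infty$ for the limit of $c$ at infinity, and
\[
d(x,z)=\phi(x)-\phi(x+z),\qquad \Phi(d)=e^d-1-d\ge0 .
\]
We need a solution of $\NN[\phi]=0$ on $(0,\infty)$ that is continuous
on $\mathbb R$, is $C^1$ on $(0,\infty)$, has $\phi'$ integrable near
$0$, and has a finite limit at infinity.

\medskip
\emph{Step 1: an approximate problem.} Let $0<\eps\le\frac12$ and
$R=1/\eps$. Define $\NN_\eps$ by \eqref{eq:N} with
$h_\eps(z)=h(z+\eps)$ in place of $h$. We solve $\NN_\eps[\phi]=0$ on
$[0,R]$, with $\phi=0$ outside $[0,R]$. On this interval
$\NN_\eps[\phi]$ has the sign of $\phi-T\phi$, where
\[
T\phi(x)=\frac12\log
\frac{c(x)\int_0^\infty e^{\phi(x-z)}h_\eps(z)\,dz}
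{\int_0^\infty c(x+z)e^{-\phi(x+z)}h_\eps(z)\,dz} .
\]
The map $T$ preserves order. For large $\Lambda$,
\[
\pm\NN_\eps[\pm\Lambda\mathbf 1_{[0,R]}]
\ge e^\Lambda\,\bar h(R+\eps)\inf c-\bar h(\eps)\sup c>0 .
\]
The iterates of $\Lambda\mathbf 1_{[0,R]}$ therefore decrease to a
bounded fixed point $\phi$. The two integrals in $T\phi$ are continuous
in $x$, so $\phi\in C[0,R]$. They are then $C^1$ in $(0,R)$ with bounded
derivatives. Thus $\phi\in C^1(0,R)$, and $\phi'-\ell'/2$ is bounded. In
Steps~2--4 all constants are independent of $\eps$.

\medskip
\emph{Step 2: $|\phi|\le K$.} We use the following comparison. If
$\phi_1-\phi_2$ attains its maximum over $\mathbb R$ at $x$, then each
of the two terms in \eqref{eq:N} makes a non-negative contribution to
$\NN_\eps[\phi_1](x)-\NN_\eps[\phi_2](x)$, for every $z$.

Let $\sigma=\NN_\eps[0]$. From
$|c(x+z)-c(x)|\le K\min(z^\gamma,zx^{\gamma-1})$ we get
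\begin{equation}
\label{eq:sigma}
|\sigma(x)|\le K(x+\eps)^{\gamma-\alpha},
\end{equation}
and also $\sigma=O(e^{-\gamma x})$ for $x\ge1$. Put $\beta=\gamma/2$ and
$\psi(x)=1-e^{-\beta\max(x,0)}$. Since $2\beta<\alpha$, expansion of the
exponentials gives, for $x\ge1$,
\[
\pm\NN_\eps[\pm\psi](x)=c_\infty e^{-\beta x}\int_0^\infty
\bigl(e^{\beta\min(z,x)}+e^{-\beta z}-2\bigr)h_\eps(z)\,dz
+O(e^{-2\beta x}).
\]
For large $x$ the integral is at least
$\int_0^1(2\cosh\beta z-2)h(z+1)\,dz>0$. Hence there is $X$ such that
$\pm\NN_\eps[\pm\psi]>0$ on $[X,\infty)$. On $[0,X]$ the functions
$\NN_\eps[\pm\psi]$ obey the bound \eqref{eq:sigma}, and
$\bar h(x+\eps)\ge K^{-1}(x+\eps)^{-\alpha}$.

If $\phi+\psi$ takes negative values, it attains its minimum at some
$x\in[0,R]$, and comparison shows that $x<X$. Keeping only the second
term, for $z>x$, we get
\[
c(x)\bigl(e^{-\phi(x)}-e\bigr)\bar h(x+\eps)
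\le K(x+\eps)^{\gamma-\alpha}.
\]
It follows that $\phi\ge-K$ everywhere.

If $\max\phi\ge3$, then likewise $\phi-\psi$ attains its maximum at some
$x<X$, where $\phi(x)\ge\max\phi-1\ge2$. Keeping the first term for
$1<z<2$ and the second for $z>x$, we get
\[
\int_1^2c(x+z)\bigl(e^{d(x,z)}-1\bigr)h_\eps\,dz
+c(x)(e^{-1}-e^{-2})\bar h(x+\eps)\le K(x+\eps)^{\gamma-\alpha}.
\]
The second term absorbs the right side up to a constant, so
$\int_1^2e^{d(x,z)}dz\le K$. Jensen's inequality and the lower bound
now give, in all cases,
\begin{equation}
\label{eq:supL1}
\|\phi\|_\infty\le K+\int_0^{X+2}|\phi| .
\end{equation}

To bound the last integral, multiply the equation by $\phi$ and
integrate. Since $\int_{\mathbb R}d(x,z)\,dx=0$, the result is
\[
\int_0^\infty h_\eps(z)\int_{-z}^\infty H\,dx\,dz=0,
\qquad H=\bigl(c(x+z)e^{d}-c_\infty\bigr)d .
\]
We have
\[
H\ge(c(x+z)-c_\infty)d,\qquad H\ge K^{-1}|d|-K,\qquad
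H\ge-K|c(x+z)-c_\infty| ,
\]
where the third inequality follows from the first two. Let
$0<\rho<1$. For $z<\rho$ the first inequality gives
\[
\int_{-z}^\infty H\,dx\ge\int_0^\infty\bigl(c(x+z)-c(x)\bigr)\phi(x)\,dx
\ge-z\,\|c'\|_{L^1}\|\phi\|_\infty .
\]
On the region $-2<x<-1$, $0<x+z<X+2$, where $|d|=|\phi(x+z)|$, use the
second inequality. On the rest of $\{z\ge\rho\}$ use the third, noting
that $c-c_\infty$ is integrable. This yields
\[
\int_0^{X+2}|\phi|\le K\rho^{1-\alpha}\|\phi\|_\infty+K\rho^{-\alpha}.
\]
With $\rho$ small and fixed, \eqref{eq:supL1} gives
$\|\phi\|_\infty\le K$.

\medskip
\emph{Step 3: the estimate at $x=0$.} By Step~2 and the mean value
theorem, the equation reads $L\phi=-\sigma$, where
\[
Lv(x)=\int_{\mathbb R}A(x,z)\bigl(v(x)-v(x+z)\bigr)h_\eps(|z|)\,dz,
\qquad K^{-1}\le A\le K .
\]
For $0<\nu<\gamma$ let $\theta(x)=(x+\eps)^\nu$ if $x\ge0$, and
$\theta(x)=0$ otherwise. Separating $z<-x$ from $z>-x$, we find on
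$[0,1]$ that
\[
L\theta\ge(x+\eps)^{\nu-\alpha}
\Bigl(K^{-1}-K\int_{-1}^\infty|1-(1+z)^\nu|\,|z|^{-1-\alpha}dz\Bigr),
\]
with $K$ independent of $\nu$. The integral tends to $0$ with $\nu$. Fix
$\nu$ so that the bracket is positive. By \eqref{eq:sigma} and Step~2,
a large constant $K_1$ satisfies $K_1L\theta>|\sigma|$ on $[0,1]$ and
$K_1\theta\ge|\phi|$ elsewhere. At a positive maximum of
$\pm\phi-K_1\theta$ we would have $L(\pm\phi-K_1\theta)\ge0$, which is
impossible. Hence
\begin{equation}
\label{eq:bdry}
|\phi(x)|\le K(x+\eps)^\nu\qquad(x\ge0).
\end{equation}

\medskip
\emph{Step 4: the derivative.} Let
$\omega(x)=\min(x^{1-\nu},1,R-x)$. We claim that
$\omega|\phi'|\le K$. By Step~1 and $\nu<\gamma$, this function tends to
$0$ at both ends of $(0,R)$. Let $x$ be an interior point where it is
largest. Put $\rho=\min(x,1,R-x)$ and $\eta=\delta\rho$, with
$\delta\le\frac12$ to be chosen. For $|z|\le\eta$ we have
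$\omega(x+z)\ge(1-|z|/\rho)\,\omega(x)$, and so
\begin{equation}
\label{eq:near}
|\phi'(x+z)|\le(1+2|z|/\rho)\,|\phi'(x)| .
\end{equation}
We also have $|\ell'(x)|+\rho|\ell''(x+z)|\le K/\omega(x)$ for these $z$.

Let $a_+=F(x+z)/F(x)$ and $a_-=g(x-z)/g(x)$; both lie in $[K^{-1},K]$.
Divided by $c(x)$, the equation is
$\int_0^\infty(a_+-a_-)h_\eps\,dz=0$. We differentiate it with $\eta$
held fixed, moving the derivative onto the kernel for $z>\eta$. This
gives $S_1+S_2=S_3+S_4$, where
\begin{align*}
S_1&=\phi'(x)\int_\eta^\infty(a_++a_-)h_\eps\,dz,\\
S_2&=\int_0^\eta\bigl[a_+\bigl(\phi'(x)-\phi'(x+z)\bigr)
+a_-\bigl(\phi'(x)-\phi'(x-z)\bigr)\bigr]h_\eps\,dz,\\
S_3&=\ell'(x)\int_\eta^\infty a_+h_\eps\,dz
+\int_0^\eta a_+\bigl(\ell'(x)-\ell'(x+z)\bigr)h_\eps\,dz,\\
S_4&=\int_\eta^\infty\Bigl[\frac{F(x+z)-F(x+\eta)}{F(x)}
+\frac{g(x-z)-g(x-\eta)}{g(x)}\Bigr]h_\eps'\,dz .
\end{align*}
Put $Y=(\eta+\eps)^{-\alpha}$. Then $\int_\eta^\infty h_\eps$ is
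comparable with $Y$, and $\int_0^\eta zh_\eps\le K\eta Y$. With
\eqref{eq:near} this gives
\[
(S_1+S_2)\operatorname{sgn}\phi'(x)\ge(K^{-1}-K\delta)\,Y|\phi'(x)|,
\qquad |S_3|\le KY/\omega(x),
\]
where $K$ does not depend on $\delta$. Fix $\delta$ so that
$K^{-1}-K\delta>0$.

If $x\ge1$, then $\rho=\omega(x)$ and
$|S_4|\le Kh_\eps(\eta)\le KY/\omega(x)$. If $x<1$, then
$\eta=\delta x$, and by \eqref{eq:bdry} the bracket in $S_4$ is at most
$K(x+z+\eps)^\nu\le K(z+\eps)^\nu$ in absolute value. So again
$|S_4|\le K(\eta+\eps)^{\nu-1}Y\le KY/\omega(x)$. The claim follows.

\medskip
\emph{Step 5: the limit $\eps\to0$.} By the Arzel\`a--Ascoli theorem, a
sequence of approximate solutions converges locally uniformly on
$(0,\infty)$. The limit, again denoted $\phi$ and extended by zero,
satisfies
\[
|\phi(x)|\le K\min(x^\nu,1),\qquad |\phi'(x)|\le K\max(x^{\nu-1},1).
\]
Dominated convergence gives $\NN[\phi]=0$ on $(0,\infty)$.

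To see that $\phi$ is $C^1$, write the equation as
$\int_0^\infty(e^{d_+}-e^{d_-})h\,dz=0$, with
$d_+=\ell(x+z)-\ell(x)+d(x,z)$ and $d_-=d(x-z,z)$. Let $x$ range over a
compact subinterval of $(0,\infty)$, and fix a small $\eta$. The part
$z>\eta$ of the integral is Lipschitz in $x$. For $z<\eta$,
\begin{multline*}
e^{d_+}-e^{d_-}=2\phi(x)-\phi(x+z)-\phi(x-z)\\
+\bigl[\ell(x+z)-\ell(x)+\Phi(d_+)-\Phi(d_-)\bigr],
\end{multline*}
and the bracket has Lipschitz constant $O(z)$ in $x$. Moreover
$h-k=O(z^{-\alpha})$ near $0$. Therefore
$\int_0^\infty(2\phi(x)-\phi(x+z)-\phi(x-z))k(z)\,dz$, which is a
multiple of $(-\Delta)^{\alpha/2}\phi$, is locally Lipschitz on
$(0,\infty)$. The interior Schauder estimate \cite[Section~2]{RS} says
that a bounded function with
$(-\Delta)^{\alpha/2}\phi\in C^\lambda$ in an open set is locally
$C^{\lambda+\alpha}$ there, if neither $\lambda$ nor $\lambda+\alpha$ is
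an integer. Taking $1-\alpha<\lambda<1$, we get
$\phi\in C^1(0,\infty)$.

\medskip
\emph{Step 6: the limit at infinity.} The function
\[
\mathcal J(x)=\int_0^\infty h(z)\int_{x-z}^xc(y+z)e^{d(y,z)}\,dy\,dz
\]
has derivative $\NN[\phi]=0$, so it is constant for $x>0$. Every
sequence $x_n\to\infty$ has a subsequence along which
$\phi(x_n+\cdot)$ converges locally uniformly to some $\phi_*$. This
limit solves the equation on $\mathbb R$ with $c=c_\infty$. If
$\phi(x_n)\to\limsup_{x\to\infty}\phi$, then $\phi_*$ is largest at $0$,
and the equation at $0$ forces $\phi_*$ to be constant. Hence
$\mathcal J=c_\infty\int_0^\infty zh$. Define
\begin{align*}
\Theta(x)&=\int_0^\infty h(z)\int_{-z}^z(z-|y|)\,\phi(x+y)\,dy\,dz,\\
E(x)&=\int_0^\infty h(z)\int_{x-z}^x\Phi(d(y,z))\,dy\,dz\ \ge\ 0 .
\end{align*}
Then $\Theta'(x)=-\int_0^\infty h(z)\int_{x-z}^xd(y,z)\,dy\,dz$, and the
value of $\mathcal J$ gives
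\[
\Theta'=E+O(e^{-\gamma x}).
\]
Since $\Theta$ is bounded, $E$ is integrable at infinity and $\Theta$
has a limit. By Fatou's lemma every $\phi_*$ is constant, and its value
must be $\Theta(\infty)/\int_0^\infty z^2h$. So $\phi$ converges at
infinity, and $g=e^\phi$, $f=wce^{-\phi}$ is the required regular pair.
\end{proof}

\begin{corollary}[the fractional conservation laws with real-valued factors]
\label{cor:laws}
\leavevmode
\begin{itemize}
\item[(i)] The only fractional conservation law with bounded admissible
factors is $C\equiv0$. In particular this holds for factors in
$C^1[a,b]$.
\item[(ii)] Every $C\in\mathcal R$ is a fractional conservation law with
two regular pairs. One admissible pair is not enough, unless
$C\equiv0$.
\item[(iii)] As $(f,g)$ ranges over the admissible solutions of
\eqref{eq:main}, the closure in $C[a,b]$ of the functions
$(b-t)^{1-\alpha}fg$ is the set of all continuous functions that do not
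change sign.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) and the second claim of (ii) follow from
Theorem~\ref{thm:sign}(ii). Given $C\in\mathcal R$, choose a constant
$\lambda$ such that $c=\lambda+C/w$ is positive on $[a,b]$.
Theorem~\ref{thm:fact} gives $C=fg+(-\lambda w)\cdot1$, and
$\DD[w,1]=0$. Part (iii) follows from both theorems, because positive
$C^2$ functions are dense among the non-negative continuous ones.
\end{proof}

The products in \cite{FT08} may also be read as scalar products of
vectors, with $\DD[f,g]=\sum_i\DD[f_i,g_i]$. The restriction to
real-valued factors in Theorem~\ref{thm:sign} is then essential, even
for smooth factors.

\begin{theorem}[vector-valued factors]
\label{thm:vector}
Let $C\in C^\infty[a,b]$ vanish near $b$. For some $n$ there are
$f,g\in C^\infty([a,b];\mathbb R^n)$ with $f\cdot g=C$ and
$\DD[f,g]=0$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the space of smooth functions on $[a,b]$ that vanish
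near $b$. Let $\mathcal Z\subset\mathcal S$ be the span of the functions
$\DD[f,g]$, where $f,g\in\mathcal S$ and the support of $g$ lies
strictly to the left of that of $f$. Such pairs have $fg=0$. Since
$C=C\cdot1$ and $\DD[C,1]\in\mathcal S$, it suffices to prove that
$\mathcal Z=\mathcal S$. For these pairs, \eqref{eq:marchaud} and
Lemma~\ref{lem:flux} give
\begin{equation}
\label{eq:two}
\DD[f,g](a)=-g(a)D_-f(a),\qquad
\int_a^b\DD[f,g]\,dt=-g(a)I_-^{1-\alpha}f(a).
\end{equation}
For $g(a)=1$ these are linearly independent functionals of $f$. So we
need only treat $v\in\mathcal S$ with $v(a)=0$ and $\int v=0$.

Fix non-zero, non-negative $g_0,f_0\in C_c^\infty(a,b)$, with $g_0$
supported strictly to the left of $f_0$. Then $D_-f_0<0$ to the left of
the support of $f_0$, and $D_+g_0<0$ to the right of the support of
$g_0$. For $v$ supported in the first or in the second of these
regions, put respectively
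\[
Av=f_0\,D_+(v/D_-f_0),\qquad Bv=g_0\,D_-(v/D_+g_0).
\]
The differences $Av-v=\DD[f_0,v/D_-f_0]$ and
$v-Bv=\DD[v/D_+g_0,g_0]$ belong to $\mathcal Z$. By \eqref{eq:two}, they
have integral zero if $v(a)=0$. The two regions cover $[a,b]$. Splitting
$v$ by a partition of unity, and applying $A$ to one part and $AB$ to
the other, we may assume that $v$ is supported in
$\operatorname{supp}f_0$.

On $L^1(\operatorname{supp}f_0)$ the operator $AB$ preserves integrals
and has a smooth kernel bounded below by $K^{-1}f_0(t)$. Subtracting
this lower bound from the kernel shows that $AB$ is a strict
contraction on functions with integral zero. Thus
$v_1=\sum_{j\ge0}(AB)^jv$ converges, and $v_1=v+ABv_1$ is smooth.
Finally $v=v_1-ABv_1\in\mathcal Z$.
\end{proof}


\section{Illustrative Examples}

The two examples of \cite{FT08} concern momentum and energy, and we
return to both. The problem is to minimize $\int_a^bL(t,q,u)\,dt$
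subject to $D_+q=\varphi(t,q,u)$. With $\mathcal H=L+p\varphi$, its
extremals satisfy
\[
D_+q=\mathcal H_p,\qquad D_-p=\mathcal H_q,\qquad \mathcal H_u=0,
\]
and $I_-^{1-\alpha}p(b-)=0$ if $q(b)$ is free. We take the state $q$ to
be scalar.

\begin{example}
A symmetry that does not transform time, with generator $\xi$ in the
state variable, gives $\DD[p,\xi]=0$ along extremals
\cite[Lemma~3.15]{FT08}. Suppose that $(p,\xi)$ is admissible along an
extremal. By Theorem~\ref{thm:sign}, the charge $p\xi$ does not change
sign, whatever the zeros of $p$ and $\xi$ may be. If $p$ is bounded or
$q(b)$ is free, then $p/w$ vanishes at $b$. In that case $\xi$ vanishes
up to some instant and $p$ vanishes after it.

For translations in $q$ we have $\xi=1$, and so $p=\lambda w$ with
$\lambda$ constant. Thus the singularity that we allowed at $b$ is
already present in every non-zero momentum.
\end{example}

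\begin{example}
On $[0,1]$ take $L=\frac12u^2-q+\lambda$ with $\lambda$ constant,
$\varphi=u$, $q(0)=0$ and $q(1)$ free. There is one extremal:
\[
u=-p=\frac{(1-t)^\alpha}{\Gamma(1+\alpha)},\qquad
q=\frac{t^\alpha}{\Gamma(\alpha)\Gamma(1+\alpha)}
\int_0^1(1-v)^{\alpha-1}(1-tv)^\alpha\,dv .
\]
The quantity attached to autonomous problems in
\cite[Example~4.2]{FT08} is
\[
C=\mathcal H-(1-\alpha)\,p\,D_+q
=\bigl(\tfrac12-\alpha\bigr)u^2-q+\lambda .
\]
Since $q(1)=\frac12\Gamma(1+\alpha)^{-2}$, we have
\[
C(0)-C(1)=\frac{1-\alpha}{\Gamma(1+\alpha)^2}\ne0 .
\]
By Corollary~\ref{cor:laws}(i), for no value of $\lambda$ does $C$ have a
decomposition as a fractional conservation law with bounded,
admissible, real-valued factors.

On the other hand, differentiation under the integral and
$1-tv\ge1-t$ show that $q\in\mathcal R$. Hence $C\in\mathcal R$, and by
Corollary~\ref{cor:laws}(ii) it is a law with two regular pairs. The
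extremal is unique and factors may depend explicitly on $t$, so this
holds along all extremals, as \cite{FT08} requires. The conclusion owes
nothing to the symmetry, since the same argument applies to $q$, to
$u$, and to $t$.
\end{example}


\end{document}
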